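# Quasi-convex Feasibility Problems on the Cube, the Simplex and the Orthant: Subgradient Methods and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the functions of a consistent quasi-convex feasibility problem (QFP) are Hölder continuous of order $\beta$ with modulus $L$ on all of $\mathbb{R}^n$, then a subgradient method finds a $\delta$-feasible point of a constraint set $X$ of unit radius in $\mathcal{O}(N^2)$ iterations, where $N=(L/\delta)^{1/\beta}$. We ask what the complexity becomes when the Hölder condition holds on $X$ only, and we answer this question for three standard sets. The methods considered evaluate the functions and arbitrary quasi-subgradients at points of $X$. For $N$ above an absolute constant and $n\ge N^4$, the optimal number of iterations is of order $N^2\log N$ on the cube, $N^2\log n$ on the simplex, and $N^3(\log N+\log\log n)$ on the nonnegative part of the Euclidean ball. Sign constraints alone therefore raise the exponent from two to three and rule out a dimension-free rate. The upper bounds hold in every dimension and are attained by explicit deterministic subgradient methods. The lower bounds hold for randomized methods and a single inequality.

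*Keywords:* Quasi-convex feasibility problem, subgradient method, Hölder condition, iteration complexity, lower bound

*MSC:* 65K05, 90C26, 90C60

## 1. Introduction

Given continuous quasi-convex functions $f_i:\mathbb{R}^n\to\mathbb{R}$, $i\in I:=\{1,\dots,m\}$, and a compact convex set $X\subseteq\mathbb{R}^n$, the quasi-convex feasibility problem (QFP) asks for a point satisfying

$$x\in X\quad\text{and}\quad f_i(x)\le 0\quad\text{for all } i\in I. \tag{1.1}$$

We assume that (1.1) has a solution $x^*$, and we call $x\in X$ *$\delta$-feasible* if $\max_{i\in I}f_i(x)\le\delta$.

Censor and Segal [5] introduced subgradient methods for the QFP. Hu, Li, Yu and Yip [9] studied their iteration complexity under a Hölder condition of order $\beta$ with modulus $L$. For $X$ in the unit ball, their bound for the most violated constraint control is $\mathcal{O}(N^2)$, where

$$N:=(L/\delta)^{1/\beta}.$$

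The same order appears in quasi-convex minimization [10], and in Lipschitz convex minimization over any convex body in the unit ball [12]. The analysis in [9] rests on the inequality

$$f_i(y)\le L\langle g,y-x^*\rangle^\beta \tag{1.2}$$

for a unit quasi-subgradient $g$ at a point $y$ with $f_i(y)>0$; see Konnov [11]. One proves (1.2) by comparing $x^*$ with its projection onto the hyperplane through $y$ normal to $g$. This projection may lie outside $X$.

The Hölder condition in [9], however, is imposed on $X$ only. This is a natural hypothesis, since functions such as the Cobb-Douglas efficiencies of [9] have no meaning outside the nonnegative orthant. For Lipschitz convex functions the distinction is harmless, because they extend from $X$ to $\mathbb{R}^n$ with the same modulus. Quasi-convex functions behave differently: De Bernardi and Veselý [8] showed that every convex body of dimension at least two carries a Lipschitz quasi-convex function with no Lipschitz quasi-convex extension. Example 2.1 below shows that (1.2), and the convergence of the dynamic stepsize method of [9], can fail under the hypothesis as stated there. The example does not concern the case of a Hölder condition on $\mathbb{R}^n$.

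This leads to our question: *how many iterations does the QFP require on the usual constraint sets, if the Hölder condition holds only on that set?* We consider the cube, the simplex and the nonnegative part of the ball,

$$X_\square:=[0,n^{-1/2}]^n,\qquad X_\triangle:=\Big\{x\in\mathbb{R}^n_+:\sum_j x_j\le1\Big\},\qquad X_+:=\{x\in\mathbb{R}^n_+:\|x\|\le1\}.$$

Classical tools leave a wide gap. The center of gravity method needs $\mathcal{O}(n\log N)$ iterations [12], whereas lower bounds inherited from Lipschitz convex problems [3, 12] cannot exceed order $N^2$. The recent bounds of Obozov and Gasnikov [13] are sharp in all dimensions for target sets containing a full ball. Here the target is only known to contain the part of a ball of radius $1/N$ that lies in $X$.

For all sufficiently large $N$ and $n\ge N^4$, we determine the optimal complexity, in the sense of Definition 2.2, up to absolute constants.

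| Set | Optimal complexity | Upper bound | Lower bound |
|---|---|---|---|
| $X_\square$ | $\Theta(N^2\log N)$ | Theorem 3.1 | Theorem 4.1(i) |
| $X_\triangle$ | $\Theta(N^2\log n)$ | Theorem 3.2 | Theorem 4.1(ii) |
| $X_+$ | $\Theta(N^3(\log N+\log\log n))$ | Theorem 3.3 | Theorem 4.1(iii) |

Thus the QFP is strictly harder than the Lipschitz convex problem on each of these sets, although the dependence on the dimension is at most logarithmic. The last row is the main result. On the whole Euclidean ball, $\mathcal{O}(N^2)$ iterations still suffice (Remark 2.1), so the cubic exponent and the term $\log\log n$ are both caused by the constraints $x\ge0$.

Our methods adapt devices from online learning, credited in Remarks 3.1–3.3. The lower bounds use inequalities that each contain an escape clause, so that one hidden index out of many may be exempt from them. This construction is related in spirit to searching with lies [15] and to Angluin's lower bound for learning singletons by queries [2]. The gradual disclosure of random data follows the pattern of [3].

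Section 2 fixes the model and collects preliminary facts. Section 3 presents the three methods and their iteration complexity, Section 4 proves the matching lower bounds, and Section 5 concludes.

## 2. Notations and preliminary results

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}(x,r)$ for a closed ball, $\mathbb{S}$ for the unit sphere and $t^+:=\max\{t,0\}$. The positive part of a vector is taken coordinatewise. Logarithms are natural unless a base is shown. Throughout, $n\ge2$, $N\ge2$ and $\varepsilon:=1/N$, so that $L\varepsilon^\beta=\delta$. All constants in $\mathcal{O}$, $\Omega$ and $\Theta$ are absolute.

**Definition 2.1.** *The quasi-subdifferential of $f$ at $y$ is*
$$\partial^*f(y):=\{g:\langle g,z-y\rangle\le0\text{ whenever } f(z)<f(y)\}.$$

If $f$ is continuous and quasi-convex, then $\partial^*f(y)$ contains a unit vector by the separation theorem. Our only regularity assumption is the one made in [9].

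**Assumption 1.** *There are $\beta\in(0,1]$ and $L>0$ such that $|f_i(x)-f_i(y)|\le L\|x-y\|^\beta$ for all $i\in I$ and $x,y\in X$.*

**Definition 2.2.** *A method knows $X,m,\beta,L,\delta$ and may be randomized. In iteration $k$ it queries a point $x_k\in X$. For each $i\in I$ it receives $f_i(x_k)$ and an element of $\partial^*f_i(x_k)\cap\mathbb{S}$, chosen by an arbitrary rule that may depend on earlier queries. Its complexity is the supremum, over these rules and all consistent problems satisfying Assumption 1, of the expected index of the first $\delta$-feasible query. The infimum of this quantity over all methods is denoted by $Q(X)$.*

The next lemma replaces (1.2).

**Lemma 2.1.** *Let $f_i(y)>\delta$ and $g\in\partial^*f_i(y)$. Then*
$$\langle g,z-y\rangle\le0\quad\text{for all } z\in X\cap\mathbb{B}(x^*,\varepsilon). \tag{2.1}$$

*Proof.* For such $z$, Assumption 1 gives $f_i(z)\le f_i(x^*)+L\varepsilon^\beta\le\delta<f_i(y)$. □

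**Remark 2.1.** If $X$ is the unit ball, then $X\cap\mathbb{B}(x^*,\varepsilon)$ contains a ball of radius $\varepsilon/2$. By (2.1), a projected step of length $\varepsilon/2$ lowers the squared distance to its center by at least $\varepsilon^2/4$. Hence $Q(X)=\mathcal{O}(N^2)$.

**Example 2.1.** Let $X:=\{(s,t)\in\mathbb{R}^2:4|t|\le s\le5\}$ and
$$f(s,t):=\min\{1,\max\{s,4|t|\}\}+(|t|-\tfrac14)^+.$$
The set $\{f\le c\}$ equals $\{\max\{s,4|t|\}\le c\}$ for $c<1$ and $\{|t|\le c-\frac34\}$ for $c\ge1$. Hence $f$ is quasi-convex. On $X$ it is piecewise affine with gradients of norm at most one, so Assumption 1 holds with $\beta=L=1$. The only solution is $x^*=0$.

At the interior points $(4,\pm\frac34)$ we have $f=\frac32$, and the unique unit quasi-subgradient is $(0,\pm1)$. Thus (1.2), which is [9, Lemma 2.1], would read $\frac32\le\frac34$. The iteration $x_{k+1}=\mathrm{P}_X(x_k-f(x_k)g_k)$, an instance of [9, Algorithm 3.2], alternates between these two points forever.

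The following scalar estimate is the source of the double logarithm in Theorem 3.3. For $\lambda\in(0,1)$, put $u_0:=2\log(4/\lambda)$ and

$$h(r):=\varphi\Big(\log\frac1r\Big)\quad(r>0),\qquad \varphi(u):=\begin{cases}u,&u\le u_0,\\ u_0+\log(1+u-u_0),&u>u_0.\end{cases} \tag{2.2}$$

Since $\varphi'(u)=1/(1+(u-u_0)^+)\in(0,1]$, the function $h$ is decreasing, and $0\le h(r)\le\log(1/r)$ on $(0,1]$.

**Lemma 2.2.** *For $r>0$ and $t\ge0$,*
$$h(r)-h\big(r+t(r+\lambda\sqrt r)\big)\ge\log\big(1+\min\{t,\tfrac14\}\big).$$

*Proof.* By monotonicity we may assume $t\le\frac14$. Let $u:=\log(1/r)$ and $v:=(u-u_0)^+$. The argument of $\varphi$ decreases from $u$ by $\Delta:=\log(1+t+t\lambda/\sqrt r)$, and $\varphi'\ge1/(1+v)$ on $(-\infty,u]$. It suffices to prove $\Delta\ge(1+v)\log(1+t)$, which is clear if $v=0$. If $v>0$, then $\lambda/\sqrt r=4e^{v/2}$, and the mean value theorem gives
$$(1+t)^{1+v}\le1+t(1+v)e^{v/4}\le1+4te^{v/2}\le e^\Delta.\qquad\square$$

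## 3. Subgradient methods for the quasi-convex feasibility problem

Each method below maintains a trial point $y$. To *examine* $y\in X$ means to stop if $y$ is $\delta$-feasible, and otherwise to take any $i$ with $f_i(y)>\delta$ and any $g\in\partial^*f_i(y)\cap\mathbb{S}$. The method then performs an *update*, and the updated quantities are marked by a prime. In each case a basic inequality shows that an update lowers a nonnegative potential by a fixed amount.

### 3.1. The cube

In this subsection we multiply all coordinates by $\sqrt n$. The set becomes $[0,1]^n$, and the radius in (2.1) becomes $\varepsilon\sqrt n$. Let $\psi(y):=-\sum_j\log(y_j(1-y_j))$. Its gradient is a bijection from $(0,1)^n$ onto $\mathbb{R}^n$.

**Algorithm 3.1.** *Start from $y=(\frac12,\dots,\frac12)$ and repeat the following. Examine $y$. Put $s_j:=1-y_j$ if $g_j>0$, and $s_j:=y_j$ otherwise. Choose $\eta>0$ so that the vector $t$ with entries*
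$$t_j:=\frac{\eta|g_j|s_j}{1+\eta|g_j|s_j}$$
*has norm $\varepsilon\sqrt n/2$. Set $\tilde g_j:=\eta(1-t_j)g_j/4$, and define $y'$ by $\nabla\psi(y')=\nabla\psi(y)-\tilde g$.*

**Remark 3.1.** Mirror steps with a logarithmic barrier are standard; see [1]. The factors $1-t_j$ are what is specific to our setting. They correspond to moving each coordinate of the solution toward one end of its interval, which never leaves the cube.

Let $D(x,y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle\ge0$, and define $\bar x$ by $\bar x_j:=(1-\varepsilon)x_j^*+\varepsilon/2$.

**Lemma 3.1.** *The number $\eta$ in Algorithm 3.1 exists, and $D(\bar x,y')\le D(\bar x,y)-n\varepsilon^2/24$.*

*Proof.* Let $e_j:=1$ if $g_j>0$, and $e_j:=0$ otherwise. For any $t\in[0,1]^n$ with $\|t\|\le\varepsilon\sqrt n/2$, the point with coordinates $z_j:=\bar x_j+t_j(e_j-\bar x_j)$ lies in the cube. It is within $\varepsilon\sqrt n$ of $x^*$, because $\|\bar x-x^*\|\le\varepsilon\sqrt n/2$. Hence (2.1) gives
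$$\sum_j(1-t_j)g_j(\bar x_j-y_j)\le-\sum_jt_j|g_j|s_j. \tag{3.1}$$
The indicator vector of the support of $g$ violates (3.1), so its norm exceeds $\varepsilon\sqrt n/2$. As $\eta$ runs from $0$ to $\infty$, the vector $t$ of the algorithm moves continuously from $0$ to this indicator. Therefore $\eta$ exists.

Since $\eta|g_j|s_j\ge t_j$, (3.1) yields $\langle\tilde g,\bar x-y\rangle\le-\|t\|^2/4$. Note also that $|\tilde g_j|=t_j/(4s_j)$. If $g_j<0$, then $y_j'>y_j$, and the update implies $1/y_j-1/y_j'\le t_j/(4y_j)$. This gives $|y_j'-y_j|\le s_jt_j/3$. The case $g_j>0$ is symmetric, so $\langle\tilde g,y-y'\rangle\le\|t\|^2/12$. Finally,
$$D(\bar x,y')-D(\bar x,y)=\langle\tilde g,\bar x-y'\rangle-D(y',y)\le-\frac{\|t\|^2}{6}=-\frac{n\varepsilon^2}{24}.\qquad\square$$

**Theorem 3.1.** *Under Assumption 1 with $X=X_\square$, Algorithm 3.1 stops after at most $24N^2\log N$ updates.*

*Proof.* Initially $D(\bar x,y)=-\sum_j\log(4\bar x_j(1-\bar x_j))\le n\log N$. Apply Lemma 3.1. □

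### 3.2. The simplex

The next method applies to any polytope $X=\operatorname{conv}\{v_1,\dots,v_V\}\subseteq\mathbb{B}(0,1)$ with nonempty interior. Put $\tau:=\varepsilon/2$ and $\eta:=\tau/8$.

**Algorithm 3.2.** *Start from $w_j=1/V$ and repeat the following. Examine $y:=\sum_jw_jv_j$, and set*
$$a_j:=\max_l\langle g,v_l\rangle-\langle g,v_j\rangle,\qquad \bar a:=\sum_jw_ja_j,\qquad w_j':=w_j\,\frac{1+\eta a_j/\bar a}{1+\eta}.$$

**Remark 3.2.** The weights remain positive and sum to one, and $\bar a>0$ because $X$ has nonempty interior. The update is the Prod rule of [6], in the form used in [14]. The ratios $a_j/\bar a$ are unbounded, and (2.1) is what allows us to truncate them in the analysis.

Write $x^*=\sum_j\mu_jv_j$ with a probability vector $\mu$, and let $\Phi:=\sum_j\mu_j\log(\mu_j/w_j)\ge0$.

**Lemma 3.2.** *Every update of Algorithm 3.2 satisfies $\Phi'\le\Phi-\tau^2/16$.*

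*Proof.* With $t_j:=\min\{1,\eta a_j/\bar a\}$, we have
$$\Phi-\Phi'\ge\sum_j\mu_j(t_j-t_j^2/2)-\eta. \tag{3.2}$$
If $\sum_j\mu_jt_j>\tau/2$, the right side is at least $\tau/4-\eta\ge\tau^2/16$.

Otherwise, reduce each weight $\mu_j$ to $(1-\tau/2)(1-t_j)\mu_j$, and place the removed mass on a vertex with $a_l=0$. This mass is at most $\tau$, so the new barycenter lies in $X\cap\mathbb{B}(x^*,\varepsilon)$. For this point, (2.1) reads
$$(1-\tau/2)\sum_j\mu_j(1-t_j)a_j\ge\bar a.$$
Since $t_j-t_j^2/2\ge(1-t_j)\eta a_j/\bar a$, the right side of (3.2) is at least $\eta(1+\tau/2)-\eta=\tau^2/16$. □

**Theorem 3.2.** *Under Assumption 1 on such a polytope, Algorithm 3.2 stops after at most $64N^2\log V$ updates. For $X_\triangle$ one has $V=n+1$.*

*Proof.* Initially $\Phi\le\log V$. Apply Lemma 3.2. □

### 3.3. The orthant

A point of $X_+$ may have a few large coordinates or many small ones. We therefore keep one weight $r_{j,\sigma}\in(0,1]$ for each coordinate $j$ and each scale
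$$\sigma\in\mathcal{D}:=\{2^{-l}:l=0,1,\dots,\lceil\log_2\sqrt n\rceil\}.$$
The parameters are
$$\gamma:=\frac{\varepsilon}{2},\qquad \Lambda:=2+3\log n,\qquad \lambda:=\frac{\gamma}{8\Lambda},\qquad \theta:=\frac{\gamma^2}{50}.$$

**Algorithm 3.3.** *Start from $r_{j,\sigma}=1/n$ and repeat the following. Form the trial point*
$$y_j:=\sum_{\sigma\in\mathcal{D}}\sigma\big(r_{j,\sigma}+\lambda\sqrt{r_{j,\sigma}}\big).$$
*If $\|y\|>1$, put $g:=y/\|y\|$; otherwise examine $y$. Let $a:=(-g)^+$, $b:=g^+$ and $\eta:=\theta/(\langle a,y\rangle+\|b\|)$, and set*
$$r_{j,\sigma}':=\begin{cases}\min\Big\{1,\ r_{j,\sigma}+\dfrac{\eta a_j}{\sigma}\big(r_{j,\sigma}+\lambda\sqrt{r_{j,\sigma}}\big)\Big\},&g_j\le0,\\[2mm] r_{j,\sigma}\max\Big\{\dfrac12,\ 1-\dfrac{\eta b_j}{\sigma}\Big\},&g_j>0.\end{cases}$$

**Remark 3.3.** All coordinates of $y$ are positive, so $\eta$ is well defined. An update costs $\mathcal{O}(n\log n)$ operations. Learning rates inversely proportional to a scale come from multi-scale online learning [4]. The square root term lets a very small weight grow to roughly its square root in a single update. A similar mechanism gives the $\log\log n$ iteration count for Lewis weights in [7].

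Let $\bar x:=(1-\gamma)x^*$. Then $\mathbb{R}^n_+\cap\mathbb{B}(\bar x,\gamma)\subseteq X_+\cap\mathbb{B}(x^*,\varepsilon)$, and so every $g$ used by the algorithm satisfies
$$\langle g,z-y\rangle\le0\quad\text{for all } z\in\mathbb{R}^n_+\cap\mathbb{B}(\bar x,\gamma). \tag{3.3}$$
This follows from Lemma 2.1 if $\|y\|\le1$, and from $\|z\|\le1$ otherwise.

Let $\sigma_j$ be the smallest scale with $\sigma_j\ge\bar x_j$. Since $\sigma_j\le2\bar x_j+n^{-1/2}$, we have $\sum_j\sigma_j\bar x_j\le3$. With $h$ from (2.2), define
$$\Phi:=\sum_{j,\sigma}\sigma^2r_{j,\sigma}+\sum_j\sigma_j\bar x_j\,h(r_{j,\sigma_j}). \tag{3.4}$$
Both sums are nonnegative, and the initial value satisfies
$$\Phi\le2+3h(1/n)\le\Lambda. \tag{3.5}$$

**Lemma 3.3.** *If $\Phi\le\Lambda$, then the next update of Algorithm 3.3 satisfies $\Phi'\le\Phi-\gamma^3/400$.*

*Proof.* Put $p_j:=\lambda\sum_\sigma\sigma\sqrt{r_{j,\sigma}}$, so that $0\le p\le y$. The Cauchy-Schwarz inequality and $|\mathcal{D}|\le\Lambda$ give $\|p\|^2\le\lambda^2\Lambda\Phi$. Hence $\|p\|\le\gamma/8$. Define also
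$$t_j:=\min\Big\{\frac14,\frac{\eta a_j}{\sigma_j}\Big\},\qquad d_j:=4t_j\bar x_j,\qquad \Gamma:=\sum_j\sigma_j\bar x_j\log(1+t_j).$$

Consider a coordinate with $g_j\le0$, and first ignore the cap at $1$. Its contribution to the first sum in (3.4) grows by exactly $\eta a_jy_j$. By Lemma 2.2, its contribution to the second sum falls by at least $\sigma_j\bar x_j\log(1+t_j)$. Applying the cap cannot increase $\Phi$, because both $\sigma^2r$ and $\sigma_j^2r-\sigma_j\bar x_j\log r$ are nondecreasing for $r\ge1$.

Now consider a coordinate with $g_j>0$. For $\sigma\ge2\eta b_j$, the term $\sigma^2r_{j,\sigma}$ changes by $-\eta b_j\sigma r_{j,\sigma}$. The other terms do not grow, and
$$\sum_{\sigma<2\eta b_j}\sigma r_{j,\sigma}\le4\eta b_j.$$
So the contribution to the first sum changes by at most $-\eta b_j(y_j-p_j)+4\eta^2b_j^2$. For the second sum, use $\varphi'\le1$ and the inequality $-\log\max\{\frac12,1-s\}\le s+s^2$ with $s=\eta b_j/\sigma_j$. They show that the contribution grows by at most $\eta b_j\bar x_j+\eta^2b_j^2$.

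Summing over all coordinates, we obtain
$$\Phi'-\Phi\le\eta\langle a,y\rangle-\Gamma+\eta\langle b,\bar x-y+p\rangle+5\eta^2\|b\|^2. \tag{3.6}$$

Let $A:=\langle a,\bar x-d\rangle\ge0$. We claim that
$$\Gamma\ge\|d\|^2/5\qquad\text{and}\qquad\Gamma\ge\eta A. \tag{3.7}$$
The first bound follows from $\sigma_j\ge\bar x_j$ and $\log(1+t_j)\ge\frac78t_j\ge\frac72t_j^2$. The second holds term by term. Indeed, if $t_j=\frac14$, then $\bar x_j-d_j=0$. Otherwise $\sigma_jt_j=\eta a_j$, and $\log(1+t_j)\ge t_j(1-4t_j)$.

*Case 1: $\|d\|>\gamma/2$.* Here $\Gamma\ge\gamma^2/20=\frac52\theta$. Since $\langle b,\bar x-y+p\rangle\le\|b\|$, (3.6) gives
$$\Phi'-\Phi\le\theta+5\theta^2-\tfrac52\theta\le-\theta\le-\gamma^3/400.$$

*Case 2: $\|d\|\le\gamma/2$.* Define
$$z_j:=\begin{cases}(1-\gamma/4)(\bar x_j-d_j),&g_j\le0,\\ \bar x_j+\gamma b_j/(2\|b\|),&g_j>0.\end{cases}$$
Then $z\ge0$ and $\|z-\bar x\|^2\le(3\gamma/4)^2+(\gamma/2)^2<\gamma^2$. By (3.3),
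$$\langle a,y\rangle-A+\langle b,\bar x-y\rangle\le-\frac\gamma2\|b\|-\frac\gamma4A. \tag{3.8}$$
We insert (3.7) and (3.8) into (3.6), and use $\|p\|\le\gamma/8$ and $5\eta\|b\|\le5\theta\le\gamma/8$. The result is
$$\Phi'-\Phi\le-\frac{\gamma\eta}{4}\,(A+\|b\|).$$
Moreover, $\langle a,y\rangle\le A+\|b\|$. This follows from (3.8) if $\|y\|\le1$, and from $a=0$ otherwise. Consequently $\theta\le2\eta(A+\|b\|)$, and $\Phi'-\Phi\le-\gamma\theta/8=-\gamma^3/400$. □

**Theorem 3.3.** *Under Assumption 1 with $X=X_+$, Algorithm 3.3 stops after at most*
$$32000\,N^3\log\big(64N(2+3\log n)\big)$$
*updates.*

*Proof.* By (3.5) and induction, Lemma 3.3 applies to every update, and each one lowers $\Phi$ by at least $1/(3200N^3)$. Since $u_0=2\log(64N\Lambda)$,
$$h(1/n)\le u_0+\log(1+\log n)\le3\log(64N\Lambda).$$
The initial value of $\Phi$ is therefore at most $10\log(64N\Lambda)$. □

**Remark 3.4.** The bounds do not depend on which violated inequality is used, so they combine with the control schemes of [9]. Suppose that iteration $k$ inspects only the indices in $I_k\subseteq I$, and keeps $y$ unchanged if none of these functions exceeds $\delta$. Let $T$ be the bound of Theorem 3.1, 3.2 or 3.3. If every $s$ consecutive sets $I_k$ cover $I$, the trial point is $\delta$-feasible after at most $sT$ iterations. If each $I_k$ is one independent, uniformly distributed index, this takes at most $mT$ iterations in expectation.

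## 4. Lower bounds on the iteration complexity

It suffices to treat $m=1$, since all the $f_i$ may be taken equal. For $x^*\in X$, we write $U:=X\cap\mathbb{B}(x^*,2\varepsilon)$.

### 4.1. A resisting oracle

Any finite family of inequalities that hold strictly on $U$ can be realized by quasi-subgradients.

**Lemma 4.1.** *Let $\mathcal{L}$ be a nonempty finite family of affine functions that are negative on $U$. There is a continuous quasi-convex function $f$ on $\mathbb{R}^n$ that satisfies Assumption 1, vanishes at $x^*$ and has the following property. If $\ell\in\mathcal{L}$ and $\ell(y)>0$, then $f(y)=2^\beta\delta$ and $\nabla\ell\in\partial^*f(y)\setminus\{0\}$.*

*Proof.* By compactness, there is $W>0$ such that $2\varepsilon+W\ell\le0$ on $U$ for all $\ell\in\mathcal{L}$. Set
$$f(x):=L\Big(\min\Big\{2\varepsilon,\ \max\big\{\|x-x^*\|,\ 2\varepsilon+W\max_{\ell\in\mathcal{L}}\ell(x)\big\}\Big\}\Big)^\beta. \tag{4.1}$$
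This is a nondecreasing continuous function of a convex function, so it is continuous and quasi-convex. On $X$ it equals $L\min\{2\varepsilon,\|x-x^*\|\}^\beta$, which gives Assumption 1 and $f(x^*)=0$.

If $\ell(y)>0$, then $f(y)=L(2\varepsilon)^\beta$, and $f(z)<f(y)$ forces $\ell(z)<0$. Hence $\langle\nabla\ell,z-y\rangle<0$ for all such $z$, including $z=x^*$. □

We build the hard problems from stages. A *stage* has positive integer parameters $G,E,K$ and $M_0,\dots,M_K$. It uses a finite set $C$ of *cells*, divided into $G$ groups $C_1,\dots,C_G$. Each group consists of $E$ blocks of $M_0$ cells. The stage also uses linear forms $\xi_1,\dots,\xi_G$ and $\zeta_c$ ($c\in C$), all nonnegative on $X$. For $A\subseteq C$ we write $\zeta_A:=\sum_{c\in A}\zeta_c$.

The *hidden data* are an index $j^*\in\{1,\dots,G\}$ and one *marked* cell in each block, all independent and uniformly distributed. The point $x^*$ will depend on these data. For every value of the data we require:

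- **(a)** $2G<\xi_{j^*}<4G$ on $U$, and $\xi_j<1$ on $U$ for $j\ne j^*$;
- **(b)** $\zeta_c>1$ on $U$ for every marked cell $c$ of the group $C_{j^*}$.

We also require one of the following two conditions:

- **(c1)** $M_l=80^{K-l}$ for all $l$, and $\zeta_C<5E$ on $U$;
- **(c2)** $M_l=M_{l+1}^4$ for $l<K$, and $\sum_{c\in C}\zeta_c^2\le(M_K/(8G))^2$ on $X$.

Then the following finitely many affine functions are negative on $U$:
$$2G-\sum_j\xi_j,\qquad\text{and, under (c1),}\quad\zeta_C-5E; \tag{4.2}$$
$$\xi_j-1-4G\zeta_A,\quad\text{where $A\subseteq C_j$ contains a marked cell}; \tag{4.3}$$
$$\xi_j-1,\quad\text{where } j\ne j^*. \tag{4.4}$$
The term $4G\zeta_A$ is the escape clause. It makes (4.3) negative on $U$ whether or not $j=j^*$, so these functions carry no information about $j^*$.

For each block the oracle keeps a *candidate set* containing the marked cell. At first this is the whole block, at depth $0$. To *refine* a candidate set of depth $l<K$, the oracle splits it by a fixed rule into parts of size $M_{l+1}$ and keeps the part with the marked cell, now at depth $l+1$. A group is *exhausted* once it has undergone at least $EK/2$ refinements. A group that is not exhausted has more than $E/2$ candidate sets of depth less than $K$.

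The oracle treats a query $y\in X$ as follows.

1. If a function in (4.2) is positive at $y$, return it.
2. Otherwise $\sum_j(\xi_j(y)-1)\ge G$. Under (c2), choose the first $j$ with $\xi_j(y)\ge2$. Under (c1), choose the first $j$ with
$$\xi_j(y)>1\quad\text{and}\quad\zeta_{C_j}(y)\le\frac{5E}{G}(\xi_j(y)-1).$$
Such an index exists by averaging, since $\zeta_C(y)\le5E$.
3. While group $j$ is not exhausted, refine its candidate set of depth less than $K$ with the smallest value $\zeta_A(y)$, breaking ties by a fixed rule. If (4.3) for the new candidate set is positive at $y$, return it.
4. If nothing has been returned, *test* whether $j=j^*$. If not, return (4.4). If so, the stage ends and the query remains unanswered.

**Lemma 4.2.** *Against any method, even one that sees the returned affine functions, the expected number of queries answered during a stage is at least $GEK/8$.*

*Proof.* We may assume that the stage ends almost surely, since otherwise the expectation is infinite. Condition on the randomness of the method and on the outcomes of all refinements and tests so far. Then each marked cell is uniform on its candidate set, and $j^*$ is uniform on the indices not yet excluded.

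Suppose that a candidate set $A$ of depth $l$ is refined to $A'$. The conditional expectation of $4G\zeta_{A'}(y)$ is $4G\zeta_A(y)M_{l+1}/M_l$. Under (c1),
$$\zeta_A(y)\le\frac2E\,\zeta_{C_j}(y)\le\frac{10}{G}(\xi_j(y)-1),$$
so this expectation is at most $(\xi_j(y)-1)/2$. Under (c2), $\zeta_A(y)\le\sqrt{M_l}\,M_K/(8G)$, so it is at most
$$\frac{M_K}{2M_{l+1}}\le\frac12\le\frac{\xi_j(y)-1}{2}.$$
By Markov's inequality, each refinement answers the current query with conditional probability at least $\frac12$. The expected number of answers is thus at least half the expected number of refinements.

The number of distinct indices tested up to and including $j^*$ is uniform on $\{1,\dots,G\}$, and every tested group is exhausted. So the expected number of refinements is at least $(G/2)(EK/2)$. □

Apply Lemma 4.1 to the family (4.2)–(4.4). Whenever the oracle returns $\ell$, the pair $(2^\beta\delta,\nabla\ell/\|\nabla\ell\|)$ is a legal response in Definition 2.2, and the query is not $\delta$-feasible. After the stage ends, any legal responses may be given. Averaging over the hidden data yields
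$$Q(X)\ge GEK/8. \tag{4.5}$$

### 4.2. The three constraint sets

**Theorem 4.1.** *There are absolute constants $c_0>0$ and $N_0$ such that the following hold for $N\ge N_0$ and $n\ge N^4$.*

(i) $Q(X_\square)\ge c_0N^2\log N$.

(ii) $Q(X_\triangle)\ge c_0N^2\log n$.

(iii) $Q(X_+)\ge c_0N^3(\log N+\log\log n)$.

*Proof.* We begin with (ii) and (iii), which need a single stage. The cells are single coordinates, different from the first $G$, and
$$\xi_j(x):=\frac{x_j}{4\varepsilon},\qquad\zeta_c(x):=\frac{x_c}{2\varepsilon}.$$
Let $x^*_{j^*}:=12G\varepsilon$, let $x^*_c:=6\varepsilon$ on the marked cells of $C_{j^*}$, and let all other coordinates vanish. On $U$, each $\xi_j$ differs from its value at $x^*$ by at most $\frac12$. The vector $(\zeta_c)_{c\in C}$ differs from its value at $x^*$ by at most $1$ in Euclidean norm. Hence (a) and (b) hold, and
$$\zeta_C\le3E+\sqrt{|C|}\quad\text{on } U. \tag{4.6}$$
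It remains to check that $x^*\in X$, that (c1) or (c2) holds, and that $G+GEM_0\le n$.

(ii) Take $G:=\lfloor N/50\rfloor$, $E:=\lceil N/9\rceil$ and $K:=\lfloor\log_{80}\sqrt n\rfloor$, with $M_l$ as in (c1). For large $N$, the coordinates of $x^*$ sum to $(12G+6E)/N\le1$. On $X_\triangle$ we have $\zeta_C\le N/2<5E$. Also $G+GEM_0\le N^2\sqrt n\le n$. Now (4.5) gives the claim.

(iii) Take $G:=\lfloor N/20\rfloor$ and $E:=\lfloor N^2/100\rfloor$. Then
$$\|x^*\|^2=\frac{144G^2+36E}{N^2}\le0.72.$$

Suppose first that $\log n\le N$. Let $K:=\lfloor\log_{80}(E/G)\rfloor$, with $M_l$ as in (c1). Then $|C|\le E^2$, so (4.6) implies (c1), and $G+|C|\le N^4\le n$. By (4.5), $Q(X_+)=\Omega(N^3\log N)$. This suffices because $\log\log n\le\log N$.

Suppose next that $\log n>N$. Put $M:=\lceil N^2\rceil$, and let $K$ be the largest integer with $M^{2\cdot4^K}\le n$. Since $\log M\le3\log N\le3\log\log n$,
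$$K>\log_4\frac{\log n}{24\log\log n}=\Omega(\log\log n).$$
In particular $K\ge1$ for large $N$. Set $M_l:=M^{4^{K-l}}$. On $X_+$ we have $\sum_c\zeta_c^2\le N^2/4\le(M/(8G))^2$, which is (c2). Also $G+GEM_0\le N^3M_0\le M_0^2\le n$. By (4.5), $Q(X_+)=\Omega(N^3\log\log n)$. This suffices because $\log N<\log\log n$.

(i) The cube has room for only about $N^2$ cells, so we reuse them in several stages. A cell is now a set of $\nu:=\lceil36n/N^2\rceil$ coordinates, and
$$\zeta_c(x):=\frac{3\sqrt n}{\nu}\sum_{l\in c}x_l.$$
At least $\lfloor N^2/37\rfloor$ disjoint cells are available. The point $x^*$ will equal $n^{-1/2}$ on certain cells, called *full*, and $0$ elsewhere. Thus $\zeta_c(x^*)\in\{0,3\}$, and the Cauchy-Schwarz inequality gives
$$\sum_c\big(\zeta_c(z)-\zeta_c(x^*)\big)^2\le\frac{9n}{\nu}\,(2\varepsilon)^2\le1\quad\text{for } z\in U. \tag{4.7}$$

Let $J$ be the largest integer with $84\cdot64^J\le N^2/37$, and put $P:=64^J$. Stage $t\in\{1,\dots,J\}$ has parameters
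$$G_t:=4^t,\qquad E_t:=P/4^t,\qquad K:=1,\qquad M_0:=80,\qquad M_1:=1.$$
Reserve a pool of $81P$ cells. For each $t$ and $j\le G_t$, reserve a separate set $B_{t,j}$ of $2G_t^2$ further cells. These sets take at most $\sum_t2G_t^3\le3P$ cells in total.

In stage $t$, put $\xi_j:=\zeta_{B_{t,j}}/(2G_t)$, and let $C$ consist of the first $80P$ pool cells that no earlier stage has made full. There are enough of them, because $\sum_tE_t<P$. Draw fresh hidden data for this stage. Then declare full the cells of $B_{t,j^*}$ and the $E_t$ marked cells of $C_{j^*}$. After $J$ stages this defines $x^*\in X_\square$.

Fix a stage $t$. By (4.7), each $\xi_j$ differs on $U$ by at most $1/\sqrt2$ from its value at $x^*$, which is $3G_t$ for $j=j^*$ and $0$ otherwise. This gives (a), and (b) follows directly from (4.7). Every full cell in the set $C$ of this stage comes from stage $t$ or a later one, so there are at most $\frac43E_t$ of them. Since $E_t\ge P^{2/3}$, for large $N$ we obtain
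$$\zeta_C\le4E_t+\sqrt{80P}<5E_t\quad\text{on } U,$$
which is (c1).

Run the stages in order, passing the unanswered query of each stage to the next, and apply Lemma 4.1 to the union of their families. Conditionally on the data of the earlier stages and on the randomness of the method, the data of stage $t$ are uniform and independent. Lemma 4.2 therefore gives at least $G_tE_t/8=P/8$ expected answers in each stage. Hence $Q(X_\square)\ge JP/8=\Omega(N^2\log N)$. □

Together with Theorems 3.1–3.3, this proves the table of Section 1.

**Corollary 4.1.** *For $N\ge N_0$, $n\ge N^4$, every $m\ge1$ and every $\beta\in(0,1]$,*
$$Q(X_\square)=\Theta(N^2\log N),\qquad Q(X_\triangle)=\Theta(N^2\log n),\qquad Q(X_+)=\Theta\big(N^3(\log N+\log\log n)\big).$$

**Remark 4.1.** In (iii) we have $U=\mathbb{R}^n_+\cap\mathbb{B}(x^*,2\varepsilon)$ for large $N$, so the function (4.1) satisfies the Hölder condition on the whole orthant. Assuming this stronger condition does not lower the complexity on $X_+$.

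**Remark 4.2.** The function (4.1) is constant near the answered queries, which gives the oracle a wide choice of quasi-subgradients. For deterministic methods this freedom is not needed: Theorem 4.1 remains true if each query reveals the germ of the function at the query point.

To see this, replace $L$ in (4.1) by some $L'\in(2^{-\beta}L,L)$, so that $\pi:=L'(2\varepsilon)^\beta>\delta$. When the oracle returns $\ell_k$ at $x_k$, choose $\tau_k>0$ so small that $\tau_k\ell_k$ has Hölder modulus at most $L-L'$ on $X$, and that $\tau_k\ell_k(x_l)<\tau_l\ell_l(x_l)$ for all $l<k$. Show the method the germ of $\pi+\max_{l\le k}\tau_l\ell_l^+$ at $x_k$. This depends only on the queries and the returned functions, so Lemma 4.2 still applies. For some hidden data, the first $T$ queries are answered in this way, where $T$ is the integer part of the bound in Theorem 4.1.

Put $H:=\max_{l\le T}\tau_l\ell_l^+$. Then $f+H$ has the reported germs, satisfies Assumption 1 and vanishes at $x^*$. Since $f=\pi$ wherever $H>0$, the set $\{f+H\le c\}$ equals $\{f\le c\}$ for $c<\pi$ and $\{H\le c-\pi\}$ for $c\ge\pi$. Hence $f+H$ is quasi-convex.

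## 5. Conclusion

When the Hölder condition holds only on the constraint set, the shape of that set affects the complexity of the QFP. For large $N$ and $n\ge N^4$, we found the exact order on the cube, the simplex and the nonnegative part of the ball, and gave subgradient methods that attain it. The classical bound $N^2$ is exceeded by a logarithmic factor on the first two sets, and by more than a factor $N$ on the third.

These are worst-case results, and the constants have not been optimized. We have not determined the exact orders for $n<N^4$. The corresponding question for the positive semidefinite cone is also left open, since the proof of Lemma 3.3 relies on splitting a quasi-subgradient into positive and negative parts in a fixed basis.
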